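# A Short Proof of the Information Bounds for Subdata Selection in Non-linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Yu, Liu and Wang (2023) bounds the A-, D- and E-criteria of subdata chosen by information-based optimal subdata selection. We obtain all three bounds from one deterministic matrix inequality, whose proof takes a few lines. In every case treated by the original proof, the constants improve by a factor of $d^2$, where $d$ is the number of parameters. That proof uses a condition on the covariate ranges which is missing from the printed statement. We show that the statement is false without such a condition, and we prove it under a weaker condition with the best possible constant.

**Keywords:** Information matrix, Loewner order, Optimality criteria, Quasi-range

## 1 Introduction

When a data set is too large to analyze in full, a model can be fitted to a small, well-chosen part of it. Information-based optimal subdata selection (IBOSS) keeps the points with extreme covariate values. Its attraction is that the information in the subdata can grow with the full data size even when the subdata size is fixed.

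IBOSS was introduced for linear regression by Wang et al. (2019). Later work covers partitioned data (Wang, 2019), logistic regression (Cheng et al., 2020), and refinements through bounded approximate designs (Yang et al., 2026). Yu et al. (2023) extended the method to models whose per-observation information has rank one. Their main result, Theorem 3 of that paper, bounds the trace, determinant and largest eigenvalue of the inverse information matrix. Its proof compares eigenvalues one at a time, expands the subdata mean in order statistics and their concomitants, estimates the resulting sums asymptotically, and ends with a case analysis.

The shortest earlier route we know to bounds of this kind is that of Wang et al. (2019, Theorems 3 and 4) for linear regression; see also Wang (2019, Section 6.1). It recenters the extreme values of each covariate and splits their sum of squares into within-tail and between-tail parts, using three auxiliary means. The resulting variance bound, including its constant, is due to those authors, as is the use of the smallest eigenvalue of the correlation matrix. The comparison of the information matrix with its centered version is taken from Yu et al. (2023). We prove both steps below and quote no result from these papers.

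This note makes three contributions. First, it replaces the expansion of the mean and the decomposition of the sum of squares by one observation: no number is close to both tails. No mean has to be computed. Second, it treats all criteria at once through a single quadratic form, with no probability until the last step. Third, it identifies the condition missing from the printed theorem and determines its sharp constant.

Section 2 fixes the notation, Section 3 states the matrix inequality, and Section 4 derives the main theorem. All proofs are in the Appendix, and Sections A.1 and A.2 contain the whole proof of the main theorem.

## 2 The framework

Suppose that observation $i$ has information matrix $\boldsymbol z_i\boldsymbol z_i^{\mathrm T}$, where $\boldsymbol z_i=(z_{i1},\ldots,z_{id})^{\mathrm T}$ and $i=1,\ldots,N$. In a non-linear model, $\boldsymbol z_i$ is evaluated at a pilot estimate. Yu et al. (2023) mark this with a tilde, which we drop because the origin of the vectors plays no role. Let $r\ge1$ be an integer with $n=2dr\le N$.

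**Algorithm 1** (Wang et al., 2019; Yu et al., 2023). For $j=1,\ldots,d$ in turn, select $2r$ of the points not yet selected: $r$ with the smallest and $r$ with the largest values of $z_{ij}$. Ties may be broken in any way.

Write $S$ for the set of selected indices and
$$\mathcal I=\sum_{i\in S}\boldsymbol z_i\boldsymbol z_i^{\mathrm T}$$
for the subdata information matrix. Let $\boldsymbol R$ be the sample correlation matrix of $\{\boldsymbol z_i:i\in S\}$, and put $\lambda=\lambda_{\min}(\boldsymbol R)$. We assume that $\boldsymbol R$ is defined and that $\lambda>0$, since otherwise the bounds under study have no content.

Let $z_{(1)j}\le\cdots\le z_{(N)j}$ be the ordered values in column $j$ of the full data. The quasi-range, range and largest absolute value of this column are
$$q_j=z_{(N-r+1)j}-z_{(r)j},\qquad w_j=z_{(N)j}-z_{(1)j},\qquad m_j=\max_{i\le N}|z_{ij}|.$$

For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. We use one textbook fact (Horn and Johnson, 2013, Corollary 7.7.4): on positive definite matrices, inversion reverses this order, while $\operatorname{tr}$, $\det$ and $\lambda_{\max}$ preserve it.

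## 3 A finite-sample bound

The following inequality holds for each data set and requires no distributional assumption.

**Theorem 1** *The subdata selected by Algorithm 1 satisfy*
$$\mathcal I\succeq\frac{\lambda r}{2}\operatorname{diag}(q_1^2,\ldots,q_d^2).\tag{1}$$

**Remark 1** Inequality (1) bounds every design criterion that is monotone in the order $\succeq$. The factor $1/2$ cannot be increased, because the two sides have the same smallest eigenvalue in the example of Section A.3.

## 4 Asymptotic Analysis

Let $N\to\infty$ with $d$ fixed; $r$ may depend on $N$. Theorem 3 of Yu et al. (2023) assumes that, for each $j$,
$$z_{(r)j}-z_{(1)j}=o_P(w_j),\qquad z_{(N)j}-z_{(N-r+1)j}=o_P(w_j).\tag{2}$$
Its conclusions, numbered (16)–(18) there, are
$$\operatorname{tr}(\mathcal I^{-1})\le\frac{2d^2}{\lambda r}\sum_{j=1}^d m_j^{-2}\,\{1+o_P(1)\},\tag{3}$$
$$\{\det(\mathcal I^{-1})\}^{1/d}\le\frac{2d^2}{\lambda r}\Big(\prod_{j=1}^d m_j^{-2}\Big)^{1/d}\{1+o_P(1)\},\tag{4}$$
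$$\lambda_{\max}(\mathcal I^{-1})\le\frac{2d^2}{\lambda r}\max_{j\le d}m_j^{-2}\,\{1+o_P(1)\}.\tag{5}$$

The original proof reaches these conclusions only in cases where $w_j/m_j=1+o_P(1)$; see its equations (A.12) and (A.14). This relation does not follow from (2), and Proposition 3 below shows that (3)–(5) can all fail under (2) alone. The next theorem contains every case of the original proof and also gives two forms that need only (2).

**Theorem 2** *Assume (2).*

*(a) Inequalities (3)–(5) hold with $2d^2$ replaced by $2$ and each $m_j$ replaced by $w_j$.*

*(b) Inequalities (3)–(5) hold as written provided that*
$$m_j\le d\,w_j\{1+o_P(1)\},\qquad j=1,\ldots,d.\tag{6}$$

*(c) If the correlations in $\boldsymbol R$ are taken about the origin instead of the subdata mean, then (3)–(5) hold without (6), even with $2d^2$ replaced by $1$.*

When $w_j/m_j=1+o_P(1)$, part (a) gives the original bounds divided by $d^2$. When $d=1$, both versions of $\boldsymbol R$ equal $1$, so part (c) gives the printed theorem with no added condition.

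**Remark 2** Condition (6) is mild. If column $j$ takes both signs, then $m_j\le w_j$. In general $m_j\le w_j+\min_i|z_{ij}|$. For independent and identically distributed data, (6) therefore holds for every nondegenerate column whose support is unbounded or contains zero. This includes the logistic and Poisson regressions in Examples 3 and 4 of Yu et al. (2023), with or without an intercept.

For $d\ge2$, condition (6) cannot be dropped from part (b), and its constant $d$ cannot be enlarged.

**Proposition 3** *Fix $d\ge2$, $r\ge1$ and $\kappa>d$. There is a linear model with independent and identically distributed covariates in which (2) holds, $\lambda=1$ and $m_j=\kappa w_j$ for all $j$ with probability tending to one, and (5) fails. If $\kappa$ is large enough, then (3) and (4) fail as well.*

## Appendix A Proofs

### A.1 Proof of Theorem 1

*Proof* Fix $j$, and put $a=z_{(r)j}$ and $b=z_{(N-r+1)j}$, so that $a\le b$. At least $r$ selected points have $z_{ij}\le a$. This is clear if every point with $z_{ij}\le a$ is selected. If one is never selected, then the $r$ smallest points taken at step $j$ lie at or below it. Likewise, at least $r$ selected points have $z_{ij}\ge b$.

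Write $x_+=\max(x,0)$. For any real $t$, summing separately over the points below and above $t$ gives
$$\sum_{i\in S}(z_{ij}-t)^2\ \ge\ r(t-a)_+^2+r(b-t)_+^2\ \ge\ \frac r2\,q_j^2.\tag{A.1}$$
The last step uses $x^2+y^2\ge(x+y)^2/2$ and $(t-a)_++(b-t)_+\ge b-a$.

Let $\bar{\boldsymbol z}$ be the subdata mean and $s_j^2=\sum_{i\in S}(z_{ij}-\bar z_j)^2$. For $\boldsymbol v\in\mathbb R^d$, put $u_j=s_jv_j$. Centering cannot increase a sum of squares, so the definition of $\boldsymbol R$ and (A.1) give
$$\boldsymbol v^{\mathrm T}\mathcal I\boldsymbol v\ \ge\ \sum_{i\in S}\{\boldsymbol v^{\mathrm T}(\boldsymbol z_i-\bar{\boldsymbol z})\}^2=\boldsymbol u^{\mathrm T}\boldsymbol R\boldsymbol u\ \ge\ \lambda\sum_{j=1}^d s_j^2v_j^2\ \ge\ \frac{\lambda r}{2}\sum_{j=1}^d q_j^2v_j^2.\tag{A.2}$$
This is (1). □

For $r=1$, (A.1) is the classical inequality between the range and the standard deviation; see Thomson (1955).

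### A.2 Proof of Theorem 2

*Proof* By (2), $\rho=\min_j q_j/w_j$ tends to one in probability. On the event $\rho>0$, inverting (1) gives
$$\mathcal I^{-1}\preceq\frac{2}{\lambda r\rho^2}\operatorname{diag}(w_1^{-2},\ldots,w_d^{-2}).$$
Applying $\operatorname{tr}$, $\det^{1/d}$ and $\lambda_{\max}$ proves (a). Under (6) we have $w_j^{-2}\le d^2m_j^{-2}\{1+o_P(1)\}$, which proves (b).

For (c), replace $\bar{\boldsymbol z}$ by $\boldsymbol 0$ in $s_j$, in $\boldsymbol R$ and in (A.2). This gives $\mathcal I\succeq\lambda\operatorname{diag}(s_1^2,\ldots,s_d^2)$. The first inequality of (A.1), with $t=0$, shows that
$$s_j/\sqrt r\ \ge\ \max\{-z_{(r)j},\,z_{(N-r+1)j}\}\ \ge\ m_j-(w_j-q_j)=m_j\{1+o_P(1)\},$$
where the equality follows from (2) and $w_j\le2m_j$. Now invert and apply the same three functions. □

### A.3 Proof of Proposition 3

*Proof* Take the model $y=\boldsymbol x^{\mathrm T}\boldsymbol\theta+\varepsilon$ with standard normal errors, so that $\boldsymbol z=\boldsymbol x$. Put $c=2\kappa-1$, and let $\boldsymbol x$ be uniform on the $2d$ points $c\boldsymbol 1\pm\boldsymbol e_j$, where $\boldsymbol 1$ is the vector of ones and $\boldsymbol e_j$ is the $j$th coordinate vector.

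With probability tending to one, each of these points occurs at least $r$ times. We work on this event. Both differences in (2) vanish, $q_j=w_j=2$, and $m_j=2\kappa$. Step $j$ of Algorithm 1 selects $r$ copies of each of $c\boldsymbol 1\pm\boldsymbol e_j$. Hence
$$\boldsymbol R=\boldsymbol I_d,\qquad \mathcal I=2r(\boldsymbol I_d+dc^2\boldsymbol 1\boldsymbol 1^{\mathrm T}).$$
The eigenvalues of $\mathcal I$ are $2r$, with multiplicity $d-1$, and $2r(1+d^2c^2)$. After multiplication by $2r$, and apart from the factors $1+o_P(1)$, inequalities (3)–(5) become
$$d-1+\frac1{1+d^2c^2}\le\frac{d^3}{\kappa^2},\qquad (1+d^2c^2)^{-1/d}\le\frac{d^2}{\kappa^2},\qquad 1\le\frac{d^2}{\kappa^2}.$$

None of these quantities depends on $N$. The third inequality is false for every $\kappa>d$. As $\kappa\to\infty$, the first two left sides have orders $1$ and $\kappa^{-2/d}$, while the right sides have order $\kappa^{-2}$. Since $d\ge2$, the first two inequalities are also false for large $\kappa$. For instance, all three fail when $d=2$ and $\kappa=20$. □
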